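\documentclass[smallextended,natbib]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\w{\boldsymbol{w}}
\def\a{\boldsymbol{a}}
\def\q{\boldsymbol{q}}
\def\p{\boldsymbol{p}}
\def\e{\boldsymbol{e}}
\def\cc{\boldsymbol{c}}
\def\R{\mathbb{R}}
\def\Reg{\mathcal{R}}

\begin{document}

\title{Testing Peak-Oriented Rationalizability with Nonzero Prices at the Cost of Sorting and Two GARP Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Testing Peak-Oriented Rationalizability}
\institute{}
\maketitle

\begin{abstract}
We study Seror's peak-oriented rationalizability for surveys with $m$ questions and $n$ rounds. Assuming that all prices are nonzero, \citet{HH} test it in polynomial time by checking GARP for up to $2(m+1)n$ orientation patterns. Under the same assumption, we show that sorting the answers and the work of two GARP tests suffice. This gives a peak and a utility function, when they exist, in time $O(mn^2)$, and the problem is at least as hard as testing GARP. We also show that the maximum number of patterns is exactly $\min\{2^n,\max\{2m,\,n+m-\lfloor\log_2m\rfloor\}\}$. When zero prices are allowed, the problem is NP-complete, but it remains solvable in time $O(mn^2)$ if the priced answers to each question are distinct and interior.
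\keywords{Revealed preference \and Peak-oriented rationalizability \and Computational complexity \and 2-satisfiability}
\end{abstract}

\noindent\textbf{JEL Classification:} D11; C63

\section{Introduction}

The classical test of utility maximization is the generalized axiom of revealed preference (GARP), which goes back to \citet{Afriat} and \citet{Varian}. For $n$ observations on $m$ goods, the direct revealed preferences can be computed in time $O(mn^2)$, after which GARP can be checked in time $O(n^2)$ \citep{TSS}. This is the natural benchmark for any revealed preference test with more structure.

\citet{Seror} proposes such a test for surveys in which $m$ questions are answered under $n$ linear budgets. The respondent has an unobserved ideal answer, or peak. The peak gives each budget normal one of two orientations, and the oriented data must satisfy GARP. \citet{HH} prove that this test runs in polynomial time under Seror's assumption that all prices are nonzero. They use a prefix tree to list at most $2(m+1)n$ orientation patterns, and they check each pattern separately. They state no exponent; a direct implementation with stored inner products takes time $O(mn^3+m^2n^2)$. To our knowledge, theirs is the best previous algorithm.

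How much does the unknown peak really add to the cost of testing GARP? In Section~\ref{test} we show that, with nonzero prices, it adds at most a factor of two, apart from the time needed to sort the answers. The patterns that admit a peak are the solutions of a 2-satisfiability formula. Our main observation is that a shortest violation of GARP always lies within one strongly connected component of the implication graph of this formula. Each component can therefore be tested once, for all patterns together. The resulting time is $O(mn^2)$, and it drops to $O(n\log n)$ for two questions, the case of Seror's application. Conversely, GARP reduces in linear time to the peak-oriented test.

In Section~\ref{count}, still with nonzero prices, we replace the bound $2(m+1)n$ by the exact maximum number of patterns, which is $O(m+n)$. Section~\ref{zero} allows zero prices, so that $2^n$ patterns can occur. A variant of our test still runs in time $O(mn^2)$ when the priced answers to each question are distinct and interior, whereas the unrestricted problem is NP-complete. Finally, Section~\ref{deletion} combines the prefix tree of \citet{HH} with known feedback set algorithms. With nonzero prices, it shows that testing rationalizability after $k$ deletions is fixed-parameter tractable in $k$.

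\textbf{Notation:} We write $[n]=\{1,\ldots,n\}$, $\e_j$ for a unit vector, and $\mathbf 1$ for the all-ones vector. Signs are treated as the numbers $\pm1$. A \emph{box} is a product of closed intervals, and a \emph{component} of a digraph is a strongly connected component. Running times count arithmetic operations and comparisons, and are stated for $n\ge2$.

\section{Peak-Oriented Rationalization}\label{prelim}

The answer space is $X=\prod_{j=1}^m[0,M_j]$, where $M_j>0$. Round $i\in[n]$ consists of an answer $\q^i\in X$ and a normal $\a^i\neq\mathbf 0$, whose coordinates are signed prices. Its budget $B^i=\{\x\in X\mid\langle\a^i,\x-\q^i\rangle=0\}$ meets the interior of $X$. Let $D$ denote the dataset and $Q=\{\q^1,\ldots,\q^n\}$. Both \citet{Seror} and \citet{HH} assume \emph{nonzero prices}:
\begin{equation}\label{N}
a^i_j\neq0\quad\text{for all }i\in[n],\ j\in[m].\tag{N}
\end{equation}

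\begin{definition}[{\citealp[Definition~5]{Seror}}]\label{def}
The dataset $D$ is \emph{peak-oriented rationalizable with peak} $\y\in X$ if there are a continuous concave $u:X\to\R$ and reals $\lambda^i$ such that (i) $\y$ maximizes $u$ on $X$ and, for every $i\in[n]$,
\begin{enumerate}
\item[(ii)] $\q^i$ maximizes $u$ on $B^i$;
\item[(iii)] $\lambda^i\a^i$ is a supergradient of $u$ at $\q^i$;
\item[(iv)] $\lambda^ia^i_j(y_j-q^i_j)\ge0$ for all $j\in[m]$;
\item[(v)] $\lambda^i\langle\a^i,\y-\q^i\rangle>0$ if $\q^i\neq\y$.
\end{enumerate}
It is \emph{peak-oriented rationalizable} if it has such a peak.
\end{definition}

For a sign $\varepsilon$ and a \emph{pattern} $\sigma\in\{-,+\}^n$, define the boxes
\[
O^i_\varepsilon=\{\x\in X\mid \varepsilon a^i_j(x_j-q^i_j)\ge0\text{ for all }j\},\qquad
\Reg_\sigma=\bigcap_{i\in[n]}O^i_{\sigma^i}.
\]
Put $s^i_j=\operatorname{sign}(a^i_j)$ and $b_{ik}=\langle\a^i,\q^k-\q^i\rangle$. Given $\sigma$, draw an arc $i\to k$ if $\sigma^ib_{ik}\le0$, and call it \emph{strict} if $\sigma^ib_{ik}<0$. The oriented data $D^\sigma=\{(\q^i,\sigma^i\a^i)\}_{i\in[n]}$ satisfy GARP if no closed walk contains a strict arc. We call $\sigma$ \emph{feasible} if $\Reg_\sigma\neq\varnothing$, and \emph{rationalizing} if in addition $D^\sigma$ satisfies GARP. Under~\eqref{N}, we have $O^i_+\cap O^i_-=\{\q^i\}$ and
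\begin{equation}\label{strict}
\x\in O^i_\varepsilon\setminus\{\q^i\}\quad\Longrightarrow\quad\varepsilon\langle\a^i,\x-\q^i\rangle>0.
\end{equation}

The next theorem is a form of the characterization of \citet[Section~2.6]{Seror}; see also \citet[Theorem~1]{HH}. We include a proof because we need it without~\eqref{N} and with a time bound. The construction of the utility follows \citet{Varian}.

\begin{theorem}\label{char}
$D$ is peak-oriented rationalizable with peak $\y$ if and only if some pattern $\sigma$ satisfies
\begin{enumerate}
\item[(a)] $\y\in\Reg_\sigma$;
\item[(b)] $D^\sigma$ satisfies GARP;
\item[(c)] $\sigma^i\langle\a^i,\y-\q^i\rangle>0$ whenever $\q^i\neq\y$.
\end{enumerate}
Given such $\y$ and $\sigma$, a utility function can be found in time $O(mn^2)$. Under~\eqref{N}, condition (c) follows from (a).
\end{theorem}

\begin{proof}
The last claim is~\eqref{strict}. Let $I=\{i\mid\q^i\neq\y\}$.

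Given a rationalization, set $\sigma^i=\operatorname{sign}(\lambda^i)$ for $i\in I$, and $\sigma^i=+$ otherwise. Conditions (iv) and (v) give (a) and (c). By (c), no arc leaves $I$, so every closed walk lies in $I$ or in its complement. In the complement all answers coincide and no arc is strict. In $I$ we have $u(\q^k)\le u(\q^i)+|\lambda^i|\sigma^ib_{ik}$ with $\lambda^i\ne0$. Thus $u$ does not increase along arcs and decreases along strict arcs, which gives (b).

Conversely, assume (a)--(c). Put $\q^0=\y$ and $\beta_{ik}=\sigma^i\langle\a^i,\q^k-\q^i\rangle$ for $i\in I$ and $k\in I\cup\{0\}$. Order the components $V_1,\ldots,V_r$ of the digraph on $I$ so that no arc leads to an earlier component, and let $V_0=\{0\}$. For $t\in[r]$ let $H_t=V_0\cup\cdots\cup V_{t-1}$. If $k\in V_t$, then $\beta_{kh}>0$ for $h\in H_t$, and $\beta_{kh}\ge0$ for $h\in V_t$ by (b). Set $U^0=0$, and for $t=1,\ldots,r$ set
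\begin{gather*}
W_t=\min\bigl(\{U^h-1\mid h\in H_t\}\cup\{U^h+\eta^h\beta_{hk}\mid h\in H_t\setminus\{0\},\ k\in V_t\}\bigr),\\
U^k=W_t,\qquad\eta^k=\max_{h\in H_t}\frac{U^h-W_t}{\beta_{kh}}>0\qquad(k\in V_t).
\end{gather*}
This takes $O(n^2)$ operations once $\beta$ is known. By construction, $U^k\le0$ and $U^k\le U^i+\eta^i\beta_{ik}$ for all $i\in I$ and $k\in I\cup\{0\}$. Hence
\[
u(\x)=\min\Bigl\{0,\ \min_{i\in I}\bigl[U^i+\eta^i\sigma^i\langle\a^i,\x-\q^i\rangle\bigr]\Bigr\}
\]
satisfies $u(\q^k)=U^k$ for all $k\in I\cup\{0\}$. Take $\lambda^i=\eta^i\sigma^i$ on $I$ and $\lambda^i=0$ elsewhere. Then (i) and (iii) hold, (ii) follows from (iii), and (iv)--(v) follow from (a) and (c). \qed
\end{proof}

\section{A Rationalizability Test without Enumeration}\label{test}

We assume~\eqref{N} in this section. By Theorem~\ref{char}, the task is to find a rationalizing pattern.

A 2-CNF formula is a conjunction of clauses with at most two literals each. Its \emph{implication graph} has the literals as vertices, and a clause $\ell\vee\ell'$ contributes the arcs $\neg\ell\Rightarrow\ell'$ and $\neg\ell'\Rightarrow\ell$. In a satisfying assignment, every literal reachable from a true literal is true. In particular, all literals of a component have the same truth value. Negating the literals of a component gives a component. The components, and a satisfying assignment if there is one, can be found in linear time \citep{APT}.

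We first express feasibility by the usual threshold encoding. Each round $i$ has a Boolean variable whose two literals, the \emph{round literals} $(i,+)$ and $(i,-)$, state the value of $\sigma^i$. Thus $(i,s^i_j)$ imposes $y_j\ge q^i_j$ on the peak, and $(i,-s^i_j)$ imposes $y_j\le q^i_j$. Let $v_{j,1}<\cdots<v_{j,r_j}$ be the distinct answers to question $j$, and introduce variables $z_{j,t}$ for $t\in[r_j-1]$. For all $i,j,t$ with $q^i_j=v_{j,t}$, the formula $\Phi$ has the clauses
\begin{equation}\label{Phi}
z_{j,t}\Rightarrow(i,s^i_j)\quad\text{if }t<r_j,\qquad\qquad(i,s^i_j)\Rightarrow z_{j,t-1}\quad\text{if }t>1.
\end{equation}
There are at most $2mn$ clauses.

\begin{lemma}\label{feasible}
If $q^i_j>q^k_j$, the implication graph of $\Phi$ has a path from $(i,s^i_j)$ to $(k,s^k_j)$ and a path from $(k,-s^k_j)$ to $(i,-s^i_j)$. A pattern is feasible if and only if it extends to a satisfying assignment of $\Phi$.
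\end{lemma}

\begin{proof}
Every value $v_{j,t}$ is taken by some round. Alternating the two kinds of clauses in~\eqref{Phi} therefore gives the first path, and the second is its contrapositive.

If $\y\in\Reg_\sigma$, make $z_{j,t}$ true exactly when $y_j>(v_{j,t}+v_{j,t+1})/2$. Let $q^i_j=v_{j,t}$. If $z_{j,t}$ is true, then $y_j>q^i_j$ and so $\sigma^i=s^i_j$. If $\sigma^i=s^i_j$, then $y_j\ge v_{j,t}$ and so $z_{j,t-1}$ is true. Hence $\Phi$ holds.

If $\Reg_\sigma$ is empty, then in some coordinate $j$ a lower bound exceeds an upper bound. That is, $\sigma^i=s^i_j$, $\sigma^k=-s^k_j$ and $q^i_j>q^k_j$ for some $i,k$. The first path then leads from a true literal to a false one. \qed
\end{proof}

The formula uses only the signs of the prices and the order of the answers. Nevertheless, its components locate the violations of GARP.

\begin{lemma}\label{local}
Let $\sigma$ be feasible, and suppose that $D^\sigma$ violates GARP. Take a shortest closed walk containing a strict arc. The literals $(i,\sigma^i)$ of the rounds on this walk lie in one component of the implication graph of $\Phi$.
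\end{lemma}

\begin{proof}
Consecutive rounds on the walk have different answers. Indeed, suppose that $h\to i\to k$ are consecutive arcs and $\q^i=\q^k$. Then $i\to k$ is not strict and $b_{hk}=b_{hi}$, so replacing the two arcs by $h\to k$ gives a shorter closed walk with a strict arc.

Now let $i\to k$ be an arc of the walk. Since $\q^k\neq\q^i$ and $\sigma^ib_{ik}\le0$, \eqref{strict} shows that $\q^k\notin O^i_{\sigma^i}$. Thus, for some $j$, either $\sigma^i=s^i_j$ and $q^k_j<q^i_j$, or $\sigma^i=-s^i_j$ and $q^k_j>q^i_j$. In both cases Lemma~\ref{feasible} gives a path from $(i,\sigma^i)$ to one of the two literals of round $k$. Because $\sigma$ extends to a satisfying assignment, that literal is $(k,\sigma^k)$. Joining these paths around the walk proves the claim. \qed
\end{proof}

For a component $S$, let $D_S=\{(\q^i,\varepsilon\a^i)\mid(i,\varepsilon)\in S\}$. Algorithm~\ref{alg} tests these datasets and forbids the components that fail.

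\begin{algorithm}[!htb]
\caption{Test of peak-oriented rationalizability under~\eqref{N}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Survey dataset $D$
\STATE Sort the answers to each question and build $\Phi$
\STATE If $\Phi$ is unsatisfiable, report that $D$ is not rationalizable and stop
\STATE $\Phi^*\gets\Phi$
\FOR{each component $S$ of the implication graph of $\Phi$ with $D_S\neq\varnothing$}
\IF{$D_S$ violates GARP}
\STATE Choose $(i,\varepsilon)\in S$ and add the unit clause $(i,-\varepsilon)$ to $\Phi^*$
\ENDIF
\ENDFOR
\STATE If $\Phi^*$ is unsatisfiable, report that $D$ is not rationalizable and stop
\RETURN the pattern $\sigma$ of a satisfying assignment of $\Phi^*$ and a point of $\Reg_\sigma$
\end{algorithmic}
\end{algorithm}

Let $G(m,n)$ bound the running time of some GARP test for $n$ observations in $\R^m$ with signed prices, where $G(m,n)/n$ is nondecreasing in $n$. One may take $G(m,n)=O(mn^2)$: compute the components of the revealed preference digraph and look for a strict arc inside one of them \citep{TSS}.

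\begin{theorem}\label{main}
Under~\eqref{N}, Algorithm~\ref{alg} decides whether $D$ is peak-oriented rationalizable, and finds a peak if it is, in time
\[
2\,G(m,n)+O(mn\log n).
\]
The second term is $O(mn)$ if the answers to each question are given in sorted order. The set of all peaks is the union of the boxes $\Reg_\sigma$ over the patterns that extend to satisfying assignments of $\Phi^*$. In particular, the decision, a peak and a utility function can be obtained in time $O(mn^2)$.
\end{theorem}

\begin{proof}
Let $\sigma$ be rationalizing, and extend it to a satisfying assignment of $\Phi$. If a component $S$ is true, then $D_S\subseteq D^\sigma$, so $D_S$ satisfies GARP. Hence every failing component is false, and the assignment satisfies $\Phi^*$.

Conversely, take a satisfying assignment of $\Phi^*$. Its pattern $\sigma$ is feasible by Lemma~\ref{feasible}. If $D^\sigma$ violated GARP, Lemma~\ref{local} would give a true component $S$ for which $D_S$ violates GARP, contrary to the unit clause added for $S$. Thus the solutions of $\Phi^*$ give exactly the rationalizing patterns. Correctness and the description of all peaks now follow from Theorem~\ref{char}.

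Apart from sorting and the GARP tests, all steps together take time $O(mn)$. When $\Phi$ is satisfiable, its components come in pairs of distinct, mutually negated components. The two members of a pair involve the same rounds, and each round belongs to exactly one pair. If the pairs containing round literals involve $n_1,\ldots,n_r$ rounds, then $\sum_tn_t=n$ and the tests cost at most $2\sum_tG(m,n_t)\le2G(m,n)$. The utility function comes from Theorem~\ref{char}. \qed
\end{proof}

For example, let $X=[0,3]^2$, $\q^1=\a^1=(1,2)$ and $\q^2=\a^2=(2,1)$. One component contains $(1,+)$ and $(2,+)$, and it fails because $b_{12}=b_{21}=-1$. Its negation passes, so the set of peaks is $\Reg_{(-,-)}=[0,1]^2$.

A GARP test designed for positive prices can also be used, at the cost of one extra good. Replace each pair $(\x,\p)$ by the bundle $(\x,L-\langle\mathbf 1,\x\rangle)$ and the prices $(\p+L\mathbf 1,L)$, with $L$ large. This preserves all the numbers $\langle\p^i,\x^k-\x^i\rangle$. There is also a reduction in the other direction, so the GARP term in Theorem~\ref{main} cannot be avoided.

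\begin{proposition}\label{converse}
For $m\ge2$, testing GARP for $n$ observations on $m$ goods with positive prices reduces in time $O(mn)$ to testing a survey dataset that satisfies~\eqref{N} and has $m$ questions and $n+1$ rounds.
\end{proposition}

\begin{proof}
Given $E=\{(\x^i,\p^i)\}_{i\in[n]}$ with nonnegative bundles, let $L=2+\max_{i,j}x^i_j$ and $X=[0,L+1]^m$. Put $\q^i=\x^i+\mathbf 1$ and $\a^i=\p^i$ for $i\in[n]$. Add $\q^{n+1}=L\mathbf 1$ and $\a^{n+1}=(1,-1,\ldots,-1)$.

Every point of $O^{n+1}_+\cup O^{n+1}_-$ has a coordinate at least $L$, so it lies in no $O^i_-$ with $i\le n$. Hence a rationalizing pattern is positive on $[n]$, and its existence implies GARP for $E$. Conversely, the all-positive pattern has $\q^{n+1}$ in its box, and it has no arc from $[n]$ to $n+1$. It is therefore rationalizing if $E$ satisfies GARP. \qed
\end{proof}

Since Theorem~\ref{main} accepts any GARP test, it also benefits from standard methods for searching geometrically defined graphs \citep[cf.][]{IA}.

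\begin{corollary}\label{lowdim}
Under~\eqref{N}, peak-oriented rationalizability can be decided, and a peak found, in time $O(n\log n)$ if $m=2$ and $O(n\log^4n)$ if $m=3$.
\end{corollary}

\begin{proof}
A set of at most $n$ points can be maintained under insertions, deletions and minimization of linear functions in amortized time $O(\log n)$ per operation in $\R^2$ \citep{BJ}, and $O(\log^4n)$ in $\R^3$ \citep{Chan}. It suffices to test GARP for $n$ pairs $(\q^i,\p^i)$ with $p^i_1\neq0$ using $O(n)$ such operations in $\R^m$.

The components of a digraph are found by one depth-first search of the digraph and one of its reverse \citep{Sharir}. These searches make $O(n)$ requests for an unvisited neighbor. For an out-neighbor of $i$, minimize $\langle\p^i,\q^k\rangle$ over the unvisited $k$. For an in-neighbor of $k$, minimize
\[
\frac{\langle\p^i,\q^k-\q^i\rangle}{|p^i_1|}=\operatorname{sign}(p^i_1)\,q^k_1+\Bigl\langle\frac{(p^i_2,\ldots,p^i_m,\langle\p^i,\q^i\rangle)}{|p^i_1|},\,(q^k_2,\ldots,q^k_m,-1)\Bigr\rangle
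\]
over the unvisited $i$, using one point set for each sign of $p^i_1$. Each vertex is deleted when it is visited. Finally, store the answers of each component separately. One minimization per vertex detects any strict arc inside a component. \qed
\end{proof}

\section{The Number of Orientation Patterns}\label{count}

The patterns enumerated by \citet{HH} form the set
\[
\Omega=\{\sigma\in\{-,+\}^n\mid\Reg_\sigma\setminus Q\neq\varnothing\}.
\]
Although Algorithm~\ref{alg} does not list $\Omega$, its size bounds the number of boxes needed to report the peaks outside $Q$. Their Lemma~1 gives $|\Omega|\le2(m+1)n$. We determine the exact maximum.

\begin{theorem}\label{exact}
For all $m,n\ge1$, the maximum of $|\Omega|$ over datasets that satisfy~\eqref{N} and have $m$ questions and $n$ rounds is
\[
\min\Bigl\{2^n,\ \max\bigl\{2m,\ n+m-\lfloor\log_2m\rfloor\bigr\}\Bigr\}.
\]
\end{theorem}

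Step~2 below counts the leaves of a tree-like system of partitions. Such systems are familiar in phylogenetics \citep{DMS}; we prove directly what is needed.

\begin{proof}
\emph{Lower bound.} Let $X=[0,n+2]^m$ and $\cc=\mathbf 1$. First let all answers equal $\cc$. Choose the normals so that $\min\{m,2^{n-1}\}$ of the columns $(s^i_j)_{i\in[n]}$ are distinct up to sign. The point $\cc\pm\e_j$ has pattern $\pm(s^i_j)_{i\in[n]}$, so $|\Omega|\ge\min\{2m,2^n\}$.

It remains to treat the case $n+m-\lfloor\log_2m\rfloor>2m$. Then $n\ge h:=1+\lfloor\log_2m\rfloor$. Give the first $h$ rounds the answer $\cc$. On these rounds let the first sign column be all positive, and let the other $m-1$ columns be distinct and nonconstant. This is possible because $2^h\ge m+1$. For $t\in[n-h]$, add a round with answer $\cc+t\e_1$ and normal $(1,-1,\ldots,-1)$. The points
\[
\cc+\e_j\quad(2\le j\le m),\qquad\cc+(t-\tfrac12)\e_1\quad(0\le t\le n-h+1)
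\]
lie outside $Q$ and belong to $O^i_+\cup O^i_-$ for every $i$. Their patterns are distinct, and there are $n+m+1-h=n+m-\lfloor\log_2m\rfloor$ of them.

\smallskip\noindent
\emph{Upper bound.} Clearly $|\Omega|\le2^n$, and we may assume $|\Omega|\ge2$. Let $P$ contain one point of $\Reg_\sigma\setminus Q$ for each $\sigma\in\Omega$. Each $\y\in P$ has a unique pattern $\sigma(\y)$, so $|P|=|\Omega|$. Round $i$ \emph{separates} $\y$ and $\y'$ if $\sigma^i(\y)\neq\sigma^i(\y')$.

Choose an inclusion-minimal set $J$ of rounds that separates all pairs in $P$. Every round of $J$ then takes both signs on $P$. Let $Z=\{\q^i\mid i\in J\}$. For $\cc\in Z$, let $J_{\cc}=\{i\in J\mid\q^i=\cc\}$. Let $\Pi_{\cc}$ be the partition of $P$ by the patterns on $J_{\cc}$, and let $d_{\cc}$ be its number of parts. Then $2\le d_{\cc}\le2^{|J_{\cc}|}$. We use two facts.
\begin{enumerate}
\item[(F1)] Each of the sets $\{\y\in P\mid y_j>c_j\}$ and $\{\y\in P\mid y_j<c_j\}$ is contained in one part of $\Pi_{\cc}$. Indeed, $\sigma^i(\y)=s^i_j\operatorname{sign}(y_j-q^i_j)$ whenever $y_j\neq q^i_j$.
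\item[(F2)] If round $i$ separates $\y$ and $\y'$, then every box containing both points contains $\q^i$. Indeed, $q^i_j$ lies between $y_j$ and $y'_j$ for every $j$.
\end{enumerate}
Since $\cc\notin P$, the $2m$ sets in (F1) cover $P$. Thus $|P|\le2m$ if $|Z|=1$. From now on let $|Z|\ge2$.

\smallskip\noindent
\emph{Step 1: $|P|\le1+\sum_{\cc\in Z}(d_{\cc}-1)$.} Start with the single class $P$ and refine it by the partitions $\Pi_{\cc}$, one at a time. Suppose that $\Pi_{\cc}$ separates two points $\y,\y'$ of a current class. By (F2), $\cc\in O^k_{\sigma^k(\y)}$ for every round $k$ used earlier. Since $\cc\neq\q^k$, this determines $\sigma^k(\y)$. Hence $\Pi_{\cc}$ splits at most one current class, and it adds at most $d_{\cc}-1$ classes. At the end all classes are singletons.

\smallskip\noindent
\emph{Step 2: counting leaves from below.} Let $\cc,\cc'\in Z$ be distinct, say with $c_j<c'_j$. Every $\y\in P$ has $y_j>c_j$ or $y_j<c'_j$. By (F1), we can fix parts $A(\cc,\cc')\in\Pi_{\cc}$ and $A(\cc',\cc)\in\Pi_{\cc'}$ with
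\begin{equation}\label{cover}
A(\cc,\cc')\cup A(\cc',\cc)=P.
\end{equation}
For $Y\subseteq Z$ and $\cc\in Y$, call $A\in\Pi_{\cc}$ a \emph{$Y$-leaf at $\cc$} if $A\neq A(\cc,\cc')$ for all $\cc'\in Y\setminus\{\cc\}$. In that case~\eqref{cover} gives $A\subseteq A(\cc',\cc)$ for all these $\cc'$. Consequently, the $Y$-leaves, at the same or at different answers, are pairwise disjoint. Moreover, every $Z$-leaf is a singleton, since no round of $J$ splits it.

We show by induction that a nonempty $Y$ has at least $2+\sum_{\cc\in Y}(d_{\cc}-2)$ leaves. This is clear if $|Y|=1$. Otherwise, choose distinct $\cc,\cc'\in Y$ for which $A=A(\cc,\cc')$ has maximum size. Suppose that $A(\cc,\cc'')\neq A$ for some $\cc''\in Y\setminus\{\cc\}$. Then
\[
A\subseteq P\setminus A(\cc,\cc'')\subseteq A(\cc'',\cc),
\]
and maximality forces equality. So $\Pi_{\cc}=\{A,P\setminus A\}$ with $A\in\Pi_{\cc''}$. The rounds in $J_{\cc}$ are then redundant, contrary to the minimality of $J$. Therefore all $d_{\cc}-1$ parts of $\Pi_{\cc}$ other than $A$ are $Y$-leaves.

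A $(Y\setminus\{\cc\})$-leaf at $\cc''$ remains a $Y$-leaf unless it equals $A(\cc'',\cc)$. In that case it contains the nonempty set $P\setminus A$. By disjointness, at most one leaf is lost. Adding $\cc$ thus adds at least $d_{\cc}-2$ leaves, which completes the induction.

\smallskip\noindent
\emph{Step 3: there are at most $m+1$ $Z$-leaves.} For each $Z$-leaf $\{\y\}$ at $\cc$, choose a coordinate $j$ with $y_j\neq c_j$. By (F1), $\y$ is the unique maximizer or the unique minimizer of that coordinate on $P$. Each coordinate is thus chosen at most twice. If there are $m+2$ or more leaves, two coordinates are chosen twice. Let the first be chosen by $\y,\y'$ and the second by $\w,\w'$. These four points are distinct.

A round $i\in J$ splits $P$ into two nonempty sets. In any coordinate $j$, one set lies weakly above $q^i_j$ and the other weakly below. The first contains a maximizer of that coordinate and the second a minimizer. Hence $i$ separates $\y$ from $\y'$ and $\w$ from $\w'$. It therefore splits the four points as
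\[
\{\y,\w\}\mid\{\y',\w'\}\qquad\text{or}\qquad\{\y,\w'\}\mid\{\y',\w\}.
\]
Both types occur, since $J$ separates $\y$ from both $\w$ and $\w'$. If $i$ and $k$ have different types, each of $O^i_+$ and $O^i_-$ contains two points separated by $k$. By (F2), $\q^k\in O^i_+\cap O^i_-=\{\q^i\}$. So all rounds of $J$ have the same answer, contrary to $|Z|\ge2$.

\smallskip\noindent
\emph{Step 4: conclusion.} Steps 2 and 3 give $\sum_{\cc}(d_{\cc}-2)\le m-1$. The function $g(t)=t-\lfloor\log_2(t+1)\rfloor$ is nondecreasing on the nonnegative integers. It is also superadditive, since $g(0)=0$ and, for $1\le t\le t'$,
\[
\lfloor\log_2(t+t'+1)\rfloor\le1+\lfloor\log_2(t'+1)\rfloor\le\lfloor\log_2(t+1)\rfloor+\lfloor\log_2(t'+1)\rfloor.
\]
As $|J_{\cc}|\ge\lceil\log_2d_{\cc}\rceil=1+\lfloor\log_2(d_{\cc}-1)\rfloor$, we have $d_{\cc}-1\le|J_{\cc}|+g(d_{\cc}-2)$. Step~1 now yields
\[
|P|\le1+n+\sum_{\cc\in Z}g(d_{\cc}-2)\le1+n+g(m-1)=n+m-\lfloor\log_2m\rfloor,
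\]
as required. \qed
\end{proof}

\section{Budgets with Zero Prices}\label{zero}

A round of a long survey might price only a few of its questions. We therefore drop~\eqref{N} and keep Definition~\ref{def} unchanged. Enumeration is no longer efficient: if $m=n$, $\a^i=\e_i$ and the answers are interior, then $|\Omega|=2^n$.

Call $D$ \emph{tie-free} if, for each question $j$, the numbers $q^i_j$ with $a^i_j\neq0$ are pairwise distinct and lie in $(0,M_j)$.

\begin{theorem}\label{tiefree}
For tie-free datasets, with zero prices allowed, peak-oriented rationalizability can be decided in time $O(mn^2)$. A peak and a utility function, when they exist, can be found within the same bound.
\end{theorem}

\begin{proof}
In a tie-free dataset, every side of a nonempty box $\Reg_\sigma$ has positive length. Its center therefore satisfies condition (c) of Theorem~\ref{char}, so it again suffices to find a rationalizing pattern. Build $\Phi$ using, for each question $j$, only the rounds with $a^i_j\neq0$. The proof of Lemma~\ref{feasible} shows that $\Phi$ still describes the feasible patterns. We add clauses to obtain a substitute for Lemma~\ref{local}.

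The arcs with $b_{ik}=0$ are present under every pattern. Call the components of the digraph they form \emph{blocks}. A literal $(i,\varepsilon)$ \emph{hits} a block $V\not\ni i$ if $\varepsilon b_{ik}\le0$ for some $k\in V$. At least one of $(i,+)$ and $(i,-)$ hits each such $V$. For a set $S$ of literals, let $\Gamma(S)$ be the digraph on the blocks with an arc from the block of $i$ to $V$ whenever some $(i,\varepsilon)\in S$ hits $V$. Identify $\sigma$ with the set of its literals $(i,\sigma^i)$.

Blocks are strongly connected, and any closed walk meeting two blocks contains a strict arc. Hence $D^\sigma$ satisfies GARP if and only if no block contains a strict arc and $\Gamma(\sigma)$ is acyclic. Let $\Psi$ consist of $\Phi$ and the following $O(n^2)$ clauses, all of which hold for every rationalizing pattern:
\begin{itemize}
\item the unit clause $(i,-\varepsilon)$, if $\varepsilon b_{ik}<0$ for some $k$ in the block of $i$;
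\item the clause $(i,-\varepsilon)\vee(k,-\delta)$, if $(i,\varepsilon)$ hits the block of $k$ and $(k,\delta)$ hits the block of $i$.
\end{itemize}

Let $\sigma$ extend to a satisfying assignment of $\Psi$. Suppose that $\Gamma(\sigma)$ has a cycle $V_1,\ldots,V_r$, with indices taken modulo $r$. Choose $i_t\in V_t$ so that $\ell_t=(i_t,\sigma^{i_t})$ hits $V_{t+1}$. By the second family of clauses, $\ell_{t+1}$ does not hit $V_t$. Therefore $\neg\ell_{t+1}$ hits $V_t$, and $\Psi$ contains the clause $\neg\ell_t\vee\ell_{t+1}$. It follows that $\ell_1,\ldots,\ell_r$ lie in one component $S$ of the implication graph of $\Psi$. This component is true, and $\Gamma(S)$ has a cycle.

Now, for every component $S$ such that $\Gamma(S)$ has a cycle, add a unit clause making $S$ false. No rationalizing pattern is excluded, because $\Gamma(S)\subseteq\Gamma(\sigma)$ when $S$ is true. By the previous paragraph and the first family of clauses, every remaining solution is rationalizing.

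Computing the numbers $b_{ik}$ takes time $O(mn^2)$, and $\Psi$ has $O(mn+n^2)$ clauses. A component with $t$ round literals is checked in time $O(tn)$, for a total of $O(n^2)$. The utility function comes from Theorem~\ref{char}. \qed
\end{proof}

Thus either~\eqref{N} or tie-freeness gives a polynomial-time test. The two assumptions cannot both be dropped unless P $=$ NP.

\begin{theorem}\label{npc}
With zero prices allowed, deciding peak-oriented rationalizability of rational data is NP-complete. This holds even if every normal has entries in $\{-1,0,1\}$, at most three of them nonzero, and there are only two distinct answers, both interior.
\end{theorem}

\begin{proof}
Let $\y\notin Q$ and $\sigma$ satisfy Theorem~\ref{char}. Each affine function $\x\mapsto\sigma^i\langle\a^i,\x-\q^i\rangle$ is nonnegative on $\Reg_\sigma$ and positive at $\y$, so it is positive at the center of $\Reg_\sigma$. Hence a rationalizable dataset has a certificate $(\sigma,\y)$ in which $\y$ is an answer or the center of $\Reg_\sigma$. This proves membership in NP.

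For hardness we reduce from 3-SAT. Take one question for each literal of the given formula, and one further question indexed by $0$. Let $X=[0,3]^m$. For each variable $\xi$, create two rounds with normals $\e_\xi+\e_{\neg\xi}$ and $\e_\xi-\e_{\neg\xi}$. For each clause $\gamma$, create a round with normal $\sum_{\ell\in\gamma}\e_\ell$. All these rounds have answer $\mathbf 1$. Add a last round with answer $\mathbf 1+\e_0$ and the same normal as the first round. No normal involves question $0$, so all $b_{ik}$ vanish and every pattern satisfies GARP.

Given a satisfying assignment, let $\y=\mathbf 1+\sum_{\ell\text{ true}}\e_\ell$. In each round, the numbers $a^i_j(y_j-q^i_j)$ are not all zero, and the nonzero ones have a common sign. Taking this sign as $\sigma^i$ gives (a) and (c) of Theorem~\ref{char}.

Conversely, let $\y$ be a peak and put $\w=\y-\mathbf 1$. Then $\w\neq\mathbf 0$, since otherwise the last round would violate (c). So (c) applies to all rounds with answer $\mathbf 1$. For each variable $\xi$, condition (a) for its two rounds gives $w_\xi w_{\neg\xi}\ge0$ and $w_\xi w_{\neg\xi}\le0$. Together with (c), this shows that exactly one of $w_\xi$ and $w_{\neg\xi}$ is nonzero. Declare a literal $\ell$ true when $w_\ell\neq0$. Condition (c) for the clause rounds shows that every clause has a true literal. \qed
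\end{proof}

\section{Testing with Few Inconsistent Rounds}\label{deletion}

Finding the fewest rounds whose deletion restores rationalizability, and hence the peak-oriented Houtman--Maks index, is NP-hard \citep[Theorem~3]{HH}. The exponential cost can be confined to the number of deletions.

\begin{proposition}\label{fpt}
Under~\eqref{N}, one can decide whether deleting at most $k$ rounds makes $D$ peak-oriented rationalizable in time $(k+1)^{O(k^2)}(mn)^{O(1)}$.
\end{proposition}

\begin{proof}
For $\y\neq\q^i$, let $\tau^i(\y)=s^i_j\operatorname{sign}(y_j-q^i_j)$, where $j$ is the first coordinate in which the two points differ. Put $\tau^i(\q^i)=+$. \citet[Section~3]{HH} list the at most $2(m+1)n$ patterns $\tau(\y)$ with $\y\in X\setminus Q$ in polynomial time. We add the at most $n$ patterns with $\y\in Q$. If a set of rounds is rationalizable with peak $\y$, the proof of Theorem~\ref{char} shows that $\tau(\y)$ is rationalizing on that set. It therefore suffices to treat each listed pattern $\sigma$ separately.

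Mark the strict arcs of $D^\sigma$. Whenever $O^i_{\sigma^i}\cap O^h_{\sigma^h}=\varnothing$, add marked arcs $i\to h$ and $h\to i$. Pairwise intersecting boxes have a common point. Hence $\sigma$ is rationalizing on a set of rounds exactly when the subgraph induced by that set has no cycle through a marked arc.

Subdivide each marked arc by a new terminal vertex. Deleting a terminal is never better than deleting the tail of its arc, so we must decide whether at most $k$ vertices meet all cycles through terminals. This is the directed subset feedback vertex set problem. It is fixed-parameter tractable \citep{CCHM}, and it can be solved in time $(k+1)^{O(k^2)}$ times a polynomial in the size of the digraph \citep{Chu}. \qed
\end{proof}

\section{Conclusion}

With nonzero prices, peak-oriented rationalizability costs at most two GARP tests beyond sorting, and it is at least as hard as one. The reason is that every shortest revealed preference violation involves only rounds whose orientations change together. Under the same assumption, the number of orientation patterns is at most linear in $m+n$, and we have determined its maximum exactly. With zero prices, the test remains quadratic in $n$ for tie-free data and is NP-complete in general.

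We leave open whether the term $O(mn\log n)$ in Theorem~\ref{main} can be lowered to $O(mn+n\log n)$ for unsorted answers.

\end{document}
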